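# Exact communication thresholds for Local-SGD with large step size

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-SGD runs stochastic gradient descent on $P$ machines and averages their models from time to time. Patel and Dieuleveut (2019) showed that its Polyak–Ruppert average is as accurate as mini-batch averaging when communication is frequent enough, and asked for lower bounds. We determine the required frequency up to absolute constants. With $T=nP$ gradients and a step of order $n^{-1/2}$, a mean squared error of order $1/T$ is compatible with a communication saving of order $\sqrt T/P$, instead of $\sqrt T/P^{3/2}$. No communication rule, even an adaptive one, saves more. For steps $k^{-\alpha}$, one round suffices when $P=O(n^{2\alpha-1})$. Beyond this range, order $\min\{n,\sqrt P\,n^{3/2-2\alpha}\}$ rounds are necessary and sufficient. The case $\alpha=1$ removes the logarithms from the $\sqrt{P/n}$ guarantee of Yuan and Ma (2020), and we prove that no step-size sequence improves on it.

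## 1 Introduction

We want to minimize a smooth and strongly convex function $F$ from unbiased estimates of its gradient, using $P$ workers that each compute $n$ gradients. In *mini-batch averaging* (**MBA**), the workers communicate after every step. In *one-shot averaging* (**OSA**), they communicate once. *Local-SGD* covers everything in between. We are mainly interested in large steps combined with iterate averaging (Polyak and Juditsky, 1992; Bach and Moulines, 2011), which do not require knowing the strong convexity constant $\mu$.

The main theorem of Patel and Dieuleveut (2019), hereafter [PD], states that Local-SGD with step $\eta$ matches MBA if the number $N$ of steps between communications satisfies

$$N\le \frac1{\mu\eta P}, \tag{1}$$

together with one further condition. It treats two cases separately: quadratic functions, and general functions with uniformly bounded noise. Its authors leave open both lower bounds and the possible benefit of adaptive communication.

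Our contributions are the following.

1) Under the assumptions used in [PD] for MBA, we replace (1) by

$$\min\Big\{N-1,\frac1{\mu\eta}\Big\}\le \frac1{\mu\eta P}+\frac1{M\sigma\eta^2\sqrt T}+\frac{D}{M\sigma^2\eta^3n}=:N^\star. \tag{2}$$

Here $M$ bounds $F'''$, $\sigma$ is the noise level at the optimum, and $D$ is the initial distance to the optimum. The second term does not involve $\mu$. For $\eta\propto n^{-\alpha}$, it exceeds the first by a factor of order $\sqrt P\,n^{\alpha-1/2}$.

2) We prove that (2) is necessary up to absolute constants, even when communication times depend on the iterates.

3) We show that, to first order, the schedule only shifts the output by a deterministic vector. This gives the limit law at the threshold.

4) We find the order of the optimal number of rounds for each sequence $\eta_k\propto k^{-\alpha}$, and its minimum over all step-size sequences.

Section 2 gives the setting, earlier work and assumptions. Section 3 treats the finite horizon (FH) setting and Section 4 the on-line setting. Proofs are in the appendices.

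## 2 Algorithms and setting

We write $|\cdot|$ for Euclidean and operator norms, $\|X\|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$, $\operatorname{Var}X=\|X-\mathbb EX\|_2^2$, and $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim$ hide absolute constants. The symbols $O,\Omega,o$ refer to a fixed problem as $n\to\infty$. The minimizer of $F:\mathbb R^d\to\mathbb R$ is $w^\star$, and $H=F''(w^\star)$.

### 2.1 Local-SGD algorithm

A *schedule* is a set $\mathcal S\subset[n]$ containing $n$. All workers start from $w_0$, and $D=|w_0-w^\star|$. For $k\in[n]$ and $p\in[P]$,

$$y_{p,k}=w_{p,k-1}-\eta_k g_{p,k}(w_{p,k-1}),\qquad 
w_{p,k}=\begin{cases}\frac1P\sum_q y_{q,k}&\text{if }k\in\mathcal S,\\ y_{p,k}&\text{otherwise.}\end{cases}$$

The number of rounds is $C=|\mathcal S|$. A *phase* runs between consecutive elements of $\{0\}\cup\mathcal S$, and $N$ bounds the phase lengths. With $\breve w_k=\frac1P\sum_pw_{p,k}$, the output is

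$$\bar w=\frac1{n-m}\sum_{k=m+1}^n\breve w_k,\qquad 0\le m\le n/2 .$$

Workers keep running sums, so computing $\bar w$ needs no extra round. The output in [PD] corresponds to $m=0$. MBA is the case $N=1$, and OSA is the case $C=1$.

Our upper bounds concern deterministic schedules. Our lower bounds allow any *adaptive rule*: the event $\{k\in\mathcal S\}$ may depend on all oracles up to time $k$ and on independent randomness. In that case $C=\mathbb E|\mathcal S|$.

### 2.2 Related Work

**Local-SGD.** After Stich (2019) and [PD], the number of rounds sufficient for a linear speed-up was reduced to order $P$ (Khaled et al., 2020; Spiridonoff et al., 2021). For a bounded third derivative and uniformly bounded noise moments, Yuan and Ma (2020) obtained $\max\{1,\sqrt{P/n}\}$ up to logarithms, with a small step of order $1/(\mu n)$ up to logarithms. This is the best guarantee we know for this algorithm and function class, and the closest to our upper bounds. Other algorithms can use fewer rounds, for instance accelerated local methods (Yuan and Ma, 2020) or batched updates (Zhu et al., 2026). Like [PD], we study Local-SGD itself.

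**Averaged iterates.** For quadratic functions, it is known that one round suffices (Jain et al., 2018; Woodworth et al., 2020). Li et al. (2022) prove a central limit theorem for fixed $P$. Gu and Chen (2024) and Bonnerjee et al. (2025) allow $P=o(n^{2\alpha-1})$, in a more general model with heterogeneous and decentralized workers. In our model this range needs a single round, and we describe what happens past it.

**Bias and lower bounds.** Woodworth et al. (2020) and Glasgow et al. (2022) use asymmetric one-dimensional functions to show that local noise biases the iterates. We use the same mechanism. Their matching rates concern constant steps, periodic communication and convex functions with no bound on $F'''$; see Patel et al. (2026) for the heterogeneous case. The stationary bias was expanded by Dieuleveut et al. (2020) for SGD and by Mangold et al. (2025) for Local-SGD. Tang and Peng (2026) identified the term of order $\eta^2$ that persists as $P$ grows; see also [LRC]. We do not claim that term as new, but we need it in finite time and for growing $N$.

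**Stability.** Replacing one sample is the basis of the stability analysis of SGD (Hardt et al., 2016) and Local-SGD (Lei et al., 2023). We combine it with the Efron–Stein inequality. Deriving variance bounds from contraction is classical for Markov chains (Joulin and Ollivier, 2010).

### 2.3 Assumptions

**A1 (Strong convexity).** $F$ is $\mu$-strongly convex, with $\mu>0$.

**A2 (Regularity).** $F$ is $C^3$, with $|F''|\le L$ and $|F'''|\le M$ everywhere.

**A3 (Oracle).** The $g_{p,k}$ are independent copies of a random field $g$ with $\mathbb Eg(w)=F'(w)$.

**A4 (Cocoercivity).** Almost surely, $|g(x)-g(y)|^2\le L\langle g(x)-g(y),x-y\rangle$ for all $x,y$.

**A5 (Noise at the optimum).** $\|g(w^\star)\|_4\le\sigma$, with $\sigma>0$. We write $\Sigma=\mathbb E[g(w^\star)g(w^\star)^\top]$.

These are the assumptions under which [PD] analyze MBA. They cover least-squares and regularized logistic regression with bounded features. The non-quadratic case of their theorem is stated with a uniform variance bound in place of A4 and A5, although its proof also invokes those two assumptions. We need no uniform variance bound.

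**Learning rate.** Steps are deterministic and, except in Corollary 8, lie in $[0,1/(2L)]$. Our results are expressed through

$$v(\eta,N)=\sigma^2\Big[\frac{\eta}{\mu P}+\min\Big\{\eta^2(N-1),\frac\eta\mu\Big\}\Big].$$

## 3 Main Results

**Sketch of the proof.** Condition (1) makes each worker fluctuate as little as the mini-batch iterate. This is more than is needed, because averaging removes the fluctuations. Resampling one gradient moves $\bar w$ by order $\sigma/(\mu T)$, whatever the schedule, so $\operatorname{Var}\bar w$ is always of order at most $\sigma^2/(\mu^2T)$.

The same argument bounds the variance of a single worker by order $v$. Expanding $F'$ around the *expected* iterate then bounds the bias by order $Mv/\mu$. It is therefore enough that $Mv$ be comparable to the error of MBA.

### 3.1 Convergence of Local-SGD, FH setting

**Theorem 1 (Upper bound).** *Assume A1–A5, a constant step $\eta>0$, and $m=0$. For every deterministic schedule with phases of length at most $N$,*

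$$\mu\|\bar w-w^\star\|_2\le\frac{2D}{\eta n}+\frac{8\sigma}{\sqrt T}+4M\,v(\eta,N).$$

*If $F$ is quadratic, then also $\|H(\bar w-w^\star)\|_2^2\le 2D^2/(\eta n)^2+4\sigma^2/T$. Both bounds hold with A5 weakened to $\|g(w^\star)\|_2\le\sigma$.*

For the converse, fix $\mu,M,\sigma>0$ and $L\ge3\mu$, and consider on $\mathbb R$

$$F'(w)=2\mu w+\frac{\mu^2}M\log\cosh\frac{Mw}\mu,\qquad g(w)=F'(w)+\zeta,\quad\zeta\sim\mathcal N(0,\sigma^2/2),\qquad w_0=-D. \tag{3}$$

Here $w^\star=0$, $H=2\mu$, $\mu<F''<3\mu$ and $0<F'''\le M$, so A1–A5 hold. (A $\log\cosh$ gradient also appears as an example in [LRC].)

**Theorem 2 (Lower bound).** *Consider problem (3) with a constant step, $\mu\eta n\ge1$ and $m=0$. For every adaptive rule, with $N_C=1+\lfloor n/(16C)\rfloor$,*

$$\mu\|\bar w-w^\star\|_2\gtrsim\frac D{\eta n}+\frac\sigma{\sqrt T}+\min\Big\{M\,v(\eta,N_C),\frac{\mu^2}M\Big\}.$$

When $v\le\mu^2/M^2$, the two theorems match for MBA and for every $C\le n/16$. In particular, the worst-case value of $\mu\|\bar w-w^\star\|_2$ for MBA is then of order

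$$\mathcal E=\frac D{\eta n}+\frac\sigma{\sqrt T}+\frac{M\sigma^2\eta}{\mu P}.$$

Since $N^\star=\mathcal E/(M\sigma^2\eta^2)$, substitution into the two theorems gives the threshold.

**Corollary 3 (Communication threshold).**

1. *In the setting of Theorem 1, condition (2) implies $\mu\|\bar w-w^\star\|_2\le12\,\mathcal E$.*
2. *In the setting of Theorem 2, suppose that $\min\{N_C-1,1/(\mu\eta)\}\ge\lambda N^\star$ and $\lambda\mathcal E\le\mu^2/M$. Then the error of Local-SGD is $\gtrsim\lambda$ times that of MBA on the same problem.*

**Interpretation.** Condition (1) is the first of the three terms in $N^\star$, and it is of lower order than the second for $\eta\propto n^{-\alpha}$, $\alpha>1/2$. The additional conditions of [PD] are not needed. For quadratic functions $N^\star=\infty$. In the worst case, equal phases are optimal up to constants, so monitoring the iterates cannot lower the order of the number of rounds.

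### 3.2 Sharp expansion

We now use the stronger norm of [PD] and identify the leading term. To serve in Section 4 too, the statement allows slowly decreasing steps:

$$\eta_{k+1}\le\eta_k\le\eta_{k+1}(1+\mu\eta_{k+1}/8),\qquad \eta_{m+1}\le R\,\eta_n. \tag{4}$$

A constant step satisfies (4) with $R=1$. Put $v_k=v(\eta_k,N)$ and

$$\varepsilon_k=\sqrt{v_k}\Big(\frac L\sigma+\frac M\mu\Big),\qquad D_m=D\exp\Big(-\frac\mu4\sum_{k\le m}\eta_k\Big).$$

**Theorem 4 (Communication only shifts the output).** *Assume A1–A5 and (4), and write $\eta=\eta_n$, $v=v_n$. Suppose $\mu\eta n\ge1$ and $\varepsilon_1\le10^{-3}$. Let $\bar\zeta$ be the mean of the $g_{p,k}(w^\star)$ over $p\in[P]$ and $m<k\le n$. For every deterministic schedule with phases of length at most $N$, there is a deterministic vector $B$ with $|B|\lesssim Mv$ and*

$$\|H(\bar w-w^\star)+\bar\zeta+B\|_2\lesssim\frac{D_m}{\eta n}\Big(1+\frac{MD_m}\mu\Big)+\frac\sigma{\sqrt T}\Big(\frac1{\sqrt{\mu\eta n}}+\varepsilon_n\Big).$$

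*The constants here depend only on $R$. The result also holds for random starting points $w_{p,0}$ independent of the oracles, with $D=\max_p\|w_{p,0}-w^\star\|_4$.*

**Interpretation.** For a constant step satisfying (2), the theorem gives

$$\|H(\bar w-w^\star)\|_2\lesssim\mathcal E+\frac{MD^2}{\mu\eta n},$$

which is also its bound for MBA. The threshold is thus the same in this norm. Since $v_1\le2\sigma^2\eta_1/\mu$, the condition on $\varepsilon_1$ holds for all $P$ and $N$ once $\eta_1$ is below a problem-dependent constant.

Let $\Gamma_k$ be the covariance of a worker's iterate when the algorithm is run from $w^\star$ with the linearized oracle $H(w-w^\star)+g(w^\star)$. Let $\bar\Gamma=\frac1{n-m}\sum_{k=m}^{n-1}\Gamma_k$. For a matrix $\Gamma$, write $F'''[\Gamma]=\sum_{i,j}\Gamma_{ij}\,\partial_i\partial_jF'(w^\star)$.

**Proposition 5 (The shift).** *Fix the problem and $R$. Along any sequence of runs as in Theorem 4 with $v\to0$ and $\eta n\to\infty$,*

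$$B=\tfrac12F'''[\bar\Gamma]+o(v).$$

*If moreover the step is constant, communication occurs every $N\ge2$ steps, $\eta N\to0$ and $\eta NP\to\infty$, then*

$$B=\tfrac14\eta^2(N-1)\big(F'''[\Sigma]+o(1)\big).$$

**Example 6.** Take $\eta=c/\sqrt n$, $m=\lceil n^{2/3}\rceil$, $P\to\infty$ and $P=o(n)$. Communicate every $N\sim\lambda\sqrt T/P$ steps, with $\lambda>0$. Theorem 4, Proposition 5 and the central limit theorem for $\bar\zeta$ give

$$\sqrt T\,H(\bar w-w^\star)\Rightarrow\mathcal N\Big(-\frac{c^2\lambda}4F'''[\Sigma],\ \Sigma\Big),$$

with convergence of second moments. If $N=o(\sqrt T/P)$, then $\sqrt T\,v\to0$ and the limit is $\mathcal N(0,\Sigma)$, exactly as for MBA. The scale $\sqrt T/P$ is thus critical for *every* problem with $F'''[\Sigma]\ne0$. Condition (1) only allows $N=O(\sqrt T/P^{3/2})$.

## 4 Main results: On-line Setting

We first extend the lower bound to arbitrary steps and averaging weights.

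**Theorem 7 (All steps, weights and rules).** *Let $K\ge1$, and consider problem (3) with $D\ge2K\sigma/(\mu\sqrt T)$. Take any steps in $[0,1/(2L)]$, any adaptive rule, and any output $\bar w=\sum_{k=0}^na_k\breve w_k$ with deterministic $a_k\ge0$ summing to one. Put $\eta=\max\{\min_k\eta_k,\,1/(\mu n)\}$. If $\mu\|\bar w-w^\star\|_2\le K\sigma/\sqrt T$, then either $C>n/(1024K^2)$ or*

$$\min\Big\{\frac{M\sigma^2\eta^2n}C,\ \frac{M\sigma^2\eta}\mu,\ \frac{\mu^2}M\Big\}\lesssim\frac{K^5\sigma}{\sqrt T}.$$

**Corollary 8 (Number of rounds).** *Fix a problem satisfying A1–A5. Let $\eta_k=ck^{-\alpha}$ with $\alpha\in[1/2,1]$ and $c>0$, where $c\mu\ge16$ if $\alpha=1$. Let $P\le n^3$ and $m=\lfloor\delta n\rfloor$ for a fixed $\delta\in(0,1/2]$.*

1. *If $P=O(n^{2\alpha-1})$ or $N-1=O(n^{2\alpha-1/2}/\sqrt P)$, then $\mathbb E|\bar w-w^\star|^2=O(1/T)$.*
2. *If $1/2<\alpha<1$ and either condition holds with $o$ in place of $O$, then $\sqrt{P(n-m)}\,H(\bar w-w^\star)\Rightarrow\mathcal N(0,\Sigma)$.*
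3. *Consider problem (3) with fixed $D>0$ and steps, rule and weights as in Theorem 7. Suppose $\mathbb E|\bar w-w^\star|^2=O(1/T)$. Then*
$$C=\Omega\big(\min\{n,\sqrt{P/n}\}\big).$$
*If in addition $\min_k\eta_k=\Omega(n^{-\alpha})$ and $P/n^{2\alpha-1}\to\infty$, then*
$$C=\Omega\big(\min\{n,\sqrt P\,n^{3/2-2\alpha}\}\big).$$

*For $\alpha<1$, parts 1 and 2 also hold for the constant step $cn^{-\alpha}$.*

**Interpretation and comparison.** For $P=n^\beta$, the orders of the numbers of rounds are as follows.

| Range | From (1) with $\eta\propto n^{-\alpha}$ | Necessary and sufficient |
|---|---|---|
| $\beta\le2\alpha-1$ | $n^{1-\alpha+\beta}$ | $1$ |
| $2\alpha-1<\beta\le4\alpha-1$ | $\min\{n,n^{1-\alpha+\beta}\}$ | $n^{(3+\beta)/2-2\alpha}$ |
| $4\alpha-1<\beta\le3$ | $n$ | $n$ |

For $\alpha=2/3$ and $P=\sqrt n$, the count drops from $n^{5/6}$ to $n^{5/12}$. The separate analysis of OSA in [PD] covers the part $\beta\le1-\alpha$ of the first row.

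For $\alpha<1$, the exponent is discontinuous at $\beta=2\alpha-1$: once one round is not enough, more than $n^{1-\alpha}$ are required.

For $\alpha=1$, order $\max\{1,\sqrt{P/n}\}$ rounds give error $O(1/T)$, also in function value by smoothness. Neither quantity carries a logarithm. Part 3 shows that no deterministic choice of steps in $[0,1/(2L)]$ does better.

## 5 Conclusion

We have determined how often Local-SGD must communicate to match mini-batch averaging. The threshold is set by a bias of order $Mv$, and it allows polynomially longer phases than the variance condition (1). Adaptive communication does not change its order.

The non-asymptotic bounds match only when $v\le\mu^2/M^2$, which holds for any fixed problem once the step is small enough. The complementary regime remains open. Our lower bounds do not cover server step sizes, momentum or extrapolation with signed weights, and our upper bounds use cocoercivity of the random gradients.

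# Supplementary material

Appendix A contains the stability lemmas. Appendices B and C control moments of order two and four. Appendix D proves the sharp expansion, Appendix E the lower bounds, and Appendix F the on-line corollary.

Throughout, $w^\star=0$. We set

$$r(x)=F'(x)-Hx,\qquad \zeta_{p,k}=g_{p,k}(0),\qquad \xi_{p,k}=(g_{p,k}-F')(w_{p,k-1}).$$

We denote by $r_k,\zeta_k,\xi_k$ the means over $p$ of $r(w_{p,k}),\zeta_{p,k},\xi_{p,k}$. By A2,

$$|r(x)-r(y)|\le\tfrac M2(|x|+|y|)\,|x-y|. \tag{5}$$

By A4, $g$ is almost surely $L$-Lipschitz.

## A Technical lemmas

In Appendices A–D, the schedule is deterministic and the steps are non-increasing. Let $\rho_{j,k}=\exp(-\mu\sum_{i=j+1}^k\eta_i)$. For $1\le j\le k$, define

$$\theta^{p,q}_{j,k}=\begin{cases}1/P&\text{if }\mathcal S\cap[j,k]\ne\emptyset,\\ \mathbf 1_{p=q}&\text{otherwise,}\end{cases}\qquad \theta_{j,k}=\sum_q(\theta_{j,k}^{p,q})^2\in\{1/P,1\}.$$

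The $\theta_{j,k}^{p,q}$ sum to one over $p$, and also over $q$. For fixed $k$, at most $N-1$ indices $j$ fall in the second case. Since $\rho_{j,k}\le e^{-\mu\eta_k(k-j)}$ and $1-e^{-x}\ge x/2$ on $[0,1]$, we have for $t\in(0,1]$

$$\sum_{j\le k}\rho_{j,k}^t\le\frac2{t\mu\eta_k},\qquad \sigma^2\eta_k^2\sum_{j\le k}\theta_{j,k}\rho_{j,k}^t\le\frac2t\,v_k. \tag{6}$$

For a constant step, the same bounds hold for sums over $k\ge j$ with $j$ fixed.

**Lemma S1 (Influence of one gradient).** *Let $\ell\in\{2,4\}$. Let $w^{(q,j)}$ be the run in which $g_{q,j}$ is replaced by an independent copy $\tilde g_{q,j}$, and put $\Delta_{q,j}=(g_{q,j}-\tilde g_{q,j})(w_{q,j-1})$. For $k\ge j$,*

$$\|w_{p,k}-w^{(q,j)}_{p,k}\|_\ell\le\theta_{j,k}^{p,q}\,\eta_j\,\rho_{j,k}^{1/\ell}\,\|\Delta_{q,j}\|_\ell.$$

*If $w^\circ$ is the run started from $0$ with the same oracles, then $\|w_{p,k}-w^\circ_{p,k}\|_\ell\le D\rho_{0,k}^{1/\ell}$.*

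*Proof.* Let $\Phi(x)=x-\eta g(x)$. By A4 and $\eta L\le1$,

$$|\Phi(x)-\Phi(y)|^2\le|x-y|^2-\eta\langle g(x)-g(y),x-y\rangle\le|x-y|^2.$$

With A1 and A3, this gives $\mathbb E|\Phi(x)-\Phi(y)|^\ell\le e^{-\mu\eta}|x-y|^\ell$ for $\ell=2$. The almost sure bound extends it to $\ell=4$.

Consider the $P$ distances in $L^\ell$ between corresponding workers of two runs. A step with shared oracles multiplies each distance by at most $e^{-\mu\eta/\ell}$. By Minkowski's inequality, a communication replaces each by at most their mean.

For the first claim, just after the gradient step $j$, the only non-zero distance is that of worker $q$, and it equals $\eta_j\|\Delta_{q,j}\|_\ell$. For the second, all distances are initially at most $D$. Both claims follow by induction. ∎

**Lemma S2 (Resampling).** *Let $X\in\mathbb R^d$ be a function of finitely many independent variables, and let $X^{(i)}$ be obtained by resampling the $i$-th one. For $X\in L^2$ and $X\in L^4$ respectively,*

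$$\operatorname{Var}X\le\tfrac12\sum_i\|X-X^{(i)}\|_2^2,\qquad\|X-\mathbb EX\|_4^2\le4\sum_i\|X-X^{(i)}\|_4^2.$$

*Proof.* The first bound is the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986), applied to each coordinate. Bounds of the second type are also standard (Boucheron et al., 2005), and we give a short proof.

The Doob martingale of $X$ has increments $d_i=\mathbb E[X-X^{(i)}\mid\mathcal F_i]$, where $\mathcal F_i$ is generated by the first $i$ variables. Hence $\|d_i\|_4\le\|X-X^{(i)}\|_4$. For vectors $S,d$,

$$|S+d|^4\le|S|^4+4|S|^2\langle S,d\rangle+8|S|^2|d|^2+3|d|^4.$$

If $\mathbb E[d\mid S]=0$, Cauchy–Schwarz then gives $\|S+d\|_4^2\le\|S\|_4^2+4\|d\|_4^2$. Apply this to each increment in turn. ∎

**Lemma S3 (Expected iterate).** *For a common deterministic start, $e_k=\mathbb Ew_{p,k}$ does not depend on $p$, and*

$$|e_k|\le(1-\mu\eta_k)|e_{k-1}|+\tfrac12M\eta_k\operatorname{Var}w_{p,k-1}.$$

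*Proof.* The workers are exchangeable, so averaging preserves their common mean. Thus $e_k=e_{k-1}-\eta_k\mathbb EF'(w_{p,k-1})$. In the Taylor expansion of $F'$ around $e_{k-1}$, the linear term has mean zero, so

$$|\mathbb EF'(w_{p,k-1})-F'(e_{k-1})|\le\tfrac M2\operatorname{Var}w_{p,k-1}.$$

Finally, $|x-\eta_kF'(x)|\le(1-\mu\eta_k)|x|$ because $\mu I\preceq F''\preceq LI$. ∎

## B Second order moments: proof of Theorem 1

Let $s_k^2=\mathbb E|g_{p,k}(w_{p,k-1})|^2$. By A4, $\mathbb E|g(x)|^2\le2\sigma^2+2L\langle F'(x),x\rangle$. Averaging does not increase second moments, so

$$\mathbb E|w_{p,k}|^2\le\mathbb E|w_{p,k-1}|^2-\frac\eta L(s_k^2-2\sigma^2)+\eta^2s_k^2.$$

Summing and using $\eta\le1/(2L)$,

$$\sum_{k=1}^ns_k^2\le4n\sigma^2+2LD^2/\eta. \tag{7}$$

**Initial condition.** By Lemma S1,

$$\|\bar w-\bar w^\circ\|_2\le\frac Dn\sum_{k\ge1}e^{-\mu\eta k/2}\le\frac{2D}{\mu\eta n}.$$

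For the first claim we may therefore take $D=0$.

**Variance.** We have $\|\Delta_{q,j}\|_2^2\le2s_j^2$. Summing Lemma S1 over $p$ and $k$ and using (6) gives $\|\bar w-\bar w^{(q,j)}\|_2\le4\|\Delta_{q,j}\|_2/(\mu T)$. By Lemma S2 and (7),

$$\operatorname{Var}\bar w\le\frac{16P}{\mu^2T^2}\sum_js_j^2\le\frac{64\sigma^2}{\mu^2T}.$$

**Bias.** Lemmas S1 and S2 give $\operatorname{Var}w_{p,k}\le\eta^2\sum_{j\le k}\theta_{j,k}\rho_{j,k}s_j^2$. By (6) and (7), $\sum_k\operatorname{Var}w_{p,k}\le8n\,v(\eta,N)$. Summing Lemma S3,

$$|\mathbb E\bar w|\le\frac1n\sum_k|e_k|\le\frac M{2\mu n}\sum_k\operatorname{Var}w_{p,k}\le\frac{4M\,v(\eta,N)}\mu.$$

Adding the three bounds proves the first claim.

**Quadratic case.** With $A=I-\eta H$, we have $\breve w_k=A\breve w_{k-1}-\eta\xi_k$. Hence

$$H\bar w=\frac{A(I-A^n)w_0}{\eta n}-\frac1n\sum_k(I-A^{n-k+1})\xi_k.$$

The $\xi_{p,k}$ are centered and orthogonal, and $0\preceq A\preceq I$. Therefore

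$$\|H\bar w\|_2^2\le \frac{D^2}{\eta^2 n^2}+\frac1{nT}\sum_ks_k^2.$$

We conclude with (7) and $2L\eta\le1$. ∎

## C Fourth order moments

Condition (4) and $\mu\eta_k\le1/2$ imply, for $j\le k$,

$$\eta_j\le\eta_k\rho_{j,k}^{-1/8},\qquad v_j\le v_k\rho_{j,k}^{-1/4},\qquad v_{k+1}\le v_k\le1.13\,v_{k+1}. \tag{8}$$

**Lemma S4.** *Under the hypotheses of Theorem 4, the run started from $0$ satisfies, for all $p$ and $k\ge1$,*

$$\|w_{p,k}\|_4\le24\sqrt{v_k},\qquad|e_k|\le\frac{10^3Mv_k}\mu,\qquad\|\Delta_{p,k}\|_4\le4\sigma,\qquad \operatorname{Var}\breve w_k\lesssim\frac{\sigma^2\eta_k}{\mu P}.$$

*Proof.* We argue by induction on $k$. If the first bound holds before time $k$, then $\|w_{q,j-1}\|_4\le\sigma/L$ for $j\le k$, because $\varepsilon_1\le10^{-3}$ and $w_{q,0}=0$. Since $|g(x)|\le|g(0)|+L|x|$, we get $\|\Delta_{q,j}\|_4\le4\sigma$ for $j\le k$.

By Lemmas S1 and S2, then (8) and (6),

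$$\|w_{p,k}-e_k\|_4^2\le64\sigma^2\sum_{j\le k}\theta_{j,k}\eta_j^2\rho_{j,k}^{1/2}\le64\sigma^2\eta_k^2\sum_{j\le k}\theta_{j,k}\rho_{j,k}^{1/4}\le512\,v_k.$$

The same bound holds at earlier times. Lemma S3 then gives

$$|e_k|\le256M\sum_{j=2}^k\eta_j\rho_{j,k}v_{j-1}\le290M\eta_kv_k\sum_{j\le k}\rho_{j,k}^{5/8}\le\frac{10^3Mv_k}\mu\le\sqrt{v_k}.$$

As $\sqrt{512}+1\le24$, the induction closes.

Finally, Lemmas S1 and S2 give $\operatorname{Var}\breve w_k\le\frac{8\sigma^2}P\sum_{j\le k}\eta_j^2\rho_{j,k}$. The last claim follows from (8) and (6). ∎

## D Main error decomposition

In this appendix, constants may depend on $R$. For $\max\{m,1\}\le k\le n$, we have $\eta_k\lesssim\eta$ and $v_k\lesssim v$.

### D.1 Proof of Theorem 4

We use the decomposition of Polyak and Juditsky (1992), as do [PD]. The recursion for $\breve w_k$ reads

$$H\breve w_k=(\eta_k^{-1}I-H)(\breve w_{k-1}-\breve w_k)-\xi_k-r_{k-1}.$$

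Averaging over $m<k\le n$ gives $H\bar w=U-\bar\xi-\bar r$, where $\bar\xi$ and $\bar r$ are the averages of $\xi_k$ and $r_{k-1}$. Summation by parts gives

$$(n-m)U=(\eta_{m+1}^{-1}I-H)\breve w_m-(\eta_n^{-1}I-H)\breve w_n+\sum_{k=m+1}^{n-1}(\eta_{k+1}^{-1}-\eta_k^{-1})\breve w_k.$$

So $U$ is a linear combination of $\breve w_m,\dots,\breve w_n$ whose coefficients have total norm at most $4/(\eta n)$.

First suppose that the run starts from $0$, and define $B=\mathbb E\bar r-\mathbb EU$. By (5) and Lemma S4,

$$|\mathbb E\bar r|\lesssim Mv,\qquad|\mathbb EU|\lesssim\frac{Mv}{\mu\eta n}. \tag{9}$$

Thus $|B|\lesssim Mv$. We now bound the three terms of

$$H\bar w+\bar\zeta+B=(U-\mathbb EU)-(\bar\xi-\bar\zeta)-(\bar r-\mathbb E\bar r).$$

**Boundary term.** By Lemma S4,

$$\|U-\mathbb EU\|_2\lesssim\frac1{\eta n}\sqrt{\frac{\sigma^2\eta}{\mu P}}=\frac\sigma{\sqrt T}\frac1{\sqrt{\mu\eta n}}.$$

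**Noise term.** The variables $\xi_{p,k}-\zeta_{p,k}$ are orthogonal, with $L^2$ norm at most $L\|w_{p,k-1}\|_2$. Hence $\|\bar\xi-\bar\zeta\|_2\lesssim L\sqrt{v/T}$.

**Residual term.** A resampled run has the same law as the original one. By (5), Cauchy–Schwarz, Lemmas S1 and S4, and (8),

$$\|\bar r-\bar r^{(q,j)}\|_2\lesssim\frac{M\sqrt v\,\sigma}T\sum_{k\ge\max\{j,m\}}\eta_j\rho_{j,k}^{1/4}\lesssim\frac{M\sqrt v\,\sigma}T\sum_{k\ge j}\eta\, e^{-\mu\eta(k-j)/8}\lesssim\frac{M\sqrt v\,\sigma}{\mu T}.$$

There are $T$ pairs $(q,j)$, so Lemma S2 yields $\|\bar r-\mathbb E\bar r\|_2\lesssim M\sqrt v\,\sigma/(\mu\sqrt T)$. This proves the theorem for $D=0$.

**Initial condition.** For a general start, keep the same $B$ and compare with $w^\circ$. By Lemma S1, $\|w_{p,k}-w_{p,k}^\circ\|_4\le D_me^{-\mu\eta(k-m)/4}$ for $k\ge m$. The coefficient bound, orthogonality and (5) give, respectively,

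$$\|U-U^\circ\|_2\lesssim\frac{D_m}{\eta n},\qquad
\|\bar\xi-\bar\xi^\circ\|_2\lesssim\frac{D_m}{\eta n}\,L\sqrt{\frac\eta{\mu P}},\qquad
\|\bar r-\bar r^\circ\|_2\lesssim\frac{D_m}{\eta n}\,\frac{M(\sqrt v+D_m)}\mu.$$

Both $L\sqrt{\eta/(\mu P)}$ and $M\sqrt v/\mu$ are at most $\varepsilon_n\le1$, which completes the proof. ∎

### D.2 Proof of Proposition 5

Consider the run started from $0$. Let $\Pi_{j,k}=\prod_{i=j+1}^k(I-\eta_iH)$, so that $|\Pi_{j,k}|\le\rho_{j,k}$. Unrolling the recursion,

$$w_{p,k}=-\sum_{j\le k}\sum_q\theta_{j,k}^{p,q}\eta_j\Pi_{j,k}\big[\zeta_{q,j}+(\xi_{q,j}-\zeta_{q,j})+r(w_{q,j-1})\big].$$

The contribution $z$ of the $\zeta_{q,j}$ is the linearized iterate. It is centered, with covariance

$$\Gamma_k=\sum_{j\le k}\theta_{j,k}\eta_j^2\,\Pi_{j,k}\Sigma\,\Pi_{j,k}.$$

Lemma S2, (8) and (6) give $\|z\|_4^2\lesssim v_k$. We bound the second contribution by orthogonality and the third by Minkowski's inequality. With Lemma S4, (8) and (6), this gives

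$$\|w_{p,k}-z\|_2\lesssim \frac{Lv_k}\sigma+\frac{Mv_k}\mu=\varepsilon_k\sqrt{v_k}.$$

By (5), $\mathbb E|r(w_{p,k})-r(z)|\lesssim M\varepsilon_kv_k=o(v)$, uniformly over $k\ge m$.

Let $\psi(t)=\sup_{|x|\le t}|F'''(x)-F'''(0)|$. This is at most $2M$ and tends to $0$ with $t$. Apply Taylor's formula and split according to whether $|z|\le v^{1/4}$:

$$\big|\mathbb Er(z)-\tfrac12F'''[\Gamma_k]\big|\le\psi(v^{1/4})\,\mathbb E|z|^2+2Mv^{-1/2}\,\mathbb E|z|^4=o(v).$$

Averaging over $k$ and using (9) proves the first claim.

In the periodic case, the last $(k\bmod N)$ terms of $\Gamma_k$ each equal $\eta^2(\Sigma+O(\eta N))$. The other terms sum to $O(\eta/P)=o(\eta^2N)$. Since $N=o(n)$, the mean of $(k\bmod N)$ over $m\le k<n$ is $(1+o(1))(N-1)/2$. Finally $v\sim\sigma^2\eta^2(N-1)$, and the second claim follows. ∎

## E Proofs of the lower bounds

### E.1 General decomposition

In problem (3), $r(x)=\frac{\mu^2}M\log\cosh(Mx/\mu)$ is convex and increasing in $|x|$. Since $\log\cosh u\ge u^2/3$ on $[-1,1]$,

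$$r(x)\ge\varphi(x^2),\qquad\text{where }\varphi(s)=\tfrac13\min\{Ms,\mu^2/M\}.$$

Whatever the rule, $\breve w_k=(1-2\mu\eta_k)\breve w_{k-1}-\eta_k(r_{k-1}+\zeta_k)$. For $\bar w=\sum_ka_k\breve w_k$, this gives $-2\mu\bar w=X+Y$ with

$$X=2\mu\pi D+\sum_k\omega_kr_{k-1},\qquad Y=\sum_k\omega_k\zeta_k,$$

$$\pi=\sum_la_l\prod_{i\le l}(1-2\mu\eta_i),\qquad\omega_k=2\mu\eta_k\sum_{l\ge k}a_l\prod_{i=k+1}^l(1-2\mu\eta_i).$$

We have $0\le\omega_k\le2\mu\eta_k$ and, by telescoping, $\sum_k\omega_k=1-\pi$. As $X\ge0$, we have $(X+Y)^2\ge\max\{Y,0\}^2$. Since $Y$ is a centered Gaussian variable, this and Jensen's inequality give

$$4\mu^2\|\bar w\|_2^2\ge\max\Big\{(\mathbb EX)^2,\ \frac{\sigma^2}{4P}\sum_k\omega_k^2\Big\}. \tag{10}$$

### E.2 Workers spread between communications

For an integer interval $I=\{j+1,\dots,k\}$, put

$$\gamma_i=\eta_i\prod_{l=i+1}^k(1-3\mu\eta_l),\qquad \gamma(I)^2=\sum_{i\in I}\gamma_i^2.$$

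Recall that $\mu\eta_l\le1/6$.

**Lemma S5.** *Let $G\subset[n]$ have $J\ge4C$ elements, with $\omega_k\ge1/(4n)$ on $G$. Let $b=\lfloor J/(4C)\rfloor$. Suppose that $\gamma(I)\ge\gamma>0$ for every interval $I$ containing $b$ elements of $G$. Then, for every adaptive rule,*

$$\mathbb EX\ge\frac J{16n}\,\varphi(\sigma^2\gamma^2/25).$$

*Proof.* Fix a worker $p$ and such an interval $I=\{j+1,\dots,k\}$. Let $u$ be the value at time $k$ of SGD started from $w_{p,j}$ and run on the noises of worker $p$, without communication. These noises are independent of $w_{p,j}$.

Since $F''\le3\mu$, we have $-\partial u/\partial\zeta_{p,i}\ge\gamma_i\ge0$ for $i\in I$. So $u$ decreases at rate at least $\gamma$ along the unit vector $(\gamma_i/\gamma(I))_{i\in I}$.

Condition on $w_{p,j}$ and on the component of the noise orthogonal to this vector. The remaining Gaussian coordinate has density at most $1/(\sigma\sqrt{3})$. The event $|u|\le\sigma\gamma/5$ confines it to an interval of length at most $2\sigma/5$, and so has probability at most $1/4$. Because $w_{p,k}=u$ when $\mathcal S\cap I=\emptyset$,

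$$\mathbb Er_k\ge\varphi(\sigma^2\gamma^2/25)\big(\tfrac34-\mathbb P(\mathcal S\cap I\ne\emptyset)\big). \tag{11}$$

Write $G=\{k_1<\dots<k_J\}$, and apply (11) to $I_i=\{k_{i-b},\dots,k_i-1\}$ for $b<i\le J$. Each time belongs to at most $b$ of these intervals, so $\sum_i\mathbb P(\mathcal S\cap I_i\ne\emptyset)\le bC\le J/4$. Also $b\le J/4$, so $\frac34(J-b)-J/4\ge J/4$. The claim follows from $\mathbb EX\ge\frac1{4n}\sum_{i>b}\mathbb Er_{k_i-1}$. ∎

**Lemma S6.**

*(a) If $|I|\ge b$ and all steps in $I$ are at least $\eta$, then $\gamma(I)^2\ge\frac12\min\{\eta^2b,\eta/(6\mu)\}$.*

*(b) If $b$ steps in $I$ are at least $1/(8\mu n)$, then $\gamma(I)^2\ge b/(256\mu^2n^2)$.*

*Proof.* (a) Using $(1-3x)^2\ge1-6x\ge0$ for $x\le1/6$ and telescoping,

$$\gamma(I)^2\ge\frac\eta{6\mu}\Big(1-\prod_{i\in I}(1-6\mu\eta_i)\Big)\ge\frac\eta{6\mu}\big(1-e^{-6\mu\eta b}\big).$$

Conclude with $1-e^{-x}\ge\frac12\min\{x,1\}$.

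(b) Let $Q=\prod_{i\in I}(1-3\mu\eta_i)$. If $Q\ge1/2$, then $\gamma_i\ge\eta_i/2$ and the claim follows. Otherwise $\sum_i\gamma_i=(1-Q)/(3\mu)\ge1/(6\mu)$. Cauchy–Schwarz then gives $\gamma(I)^2\ge1/(36\mu^2n)$, which suffices because $b\le n$. ∎

### E.3 Proof of Theorem 2

Since $\mu\eta\le1/6$ and $\mu\eta n\ge1$, we have $n\ge6$ and

$$\omega_k=\frac{1-(1-2\mu\eta)^{n-k+1}}n,\qquad 2\mu\pi=\frac{(1-2\mu\eta)\big(1-(1-2\mu\eta)^n\big)}{\eta n}\ge\frac1{2\eta n}.$$

Let $G$ be the set of integers in $(n/2,\,3n/4+1]$. It has $J\ge n/4$ elements, and $\omega_k\ge(1-e^{-1/2})/n\ge1/(4n)$ on $G$. Thus (10) gives the terms $D/(\eta n)$ and $\sigma/\sqrt T$.

Next let $k\in G$, so that $k-1\ge n/4$. Since $w_0\le0$ and $r\ge0$,

$$\breve w_{k-1}\le-\eta\sum_{j<k}(1-2\mu\eta)^{k-1-j}\zeta_j.$$

The right side is a centered Gaussian variable with variance at least

$$\frac{\sigma^2\eta}{8\mu P}\big(1-e^{-4\mu\eta(k-1)}\big)\ge\frac{\sigma^2\eta}{16\mu P}.$$

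It lies below minus one standard deviation with probability greater than $0.15$. By convexity, $r_{k-1}\ge r(\breve w_{k-1})$. Summing over $G$ gives $\mathbb EX\gtrsim\varphi(\sigma^2\eta/(\mu P))$. This finishes the proof if $N_C=1$.

If $N_C\ge2$, then $J\ge4C$ and $b\ge N_C-1$. Lemmas S5 and S6(a) give

$$\mathbb EX\gtrsim\varphi\big(\sigma^2\min\{\eta^2(N_C-1),\eta/\mu\}\big).$$

As $\varphi$ is subadditive, the two bounds yield $\mathbb EX\gtrsim\varphi(v(\eta,N_C))$. We conclude by (10). ∎

### E.4 Proof of Theorem 7

By (10) and the assumed error bound,

$$\mathbb EX\le\frac{2K\sigma}{\sqrt T},\qquad\sum_k\omega_k^2\le\frac{16K^2}n.$$

The first inequality and the condition on $D$ force $\pi\le1/2$. Hence $\sum_k\omega_k\ge1/2$.

Let $G=\{k:\omega_k\ge1/(4n)\}$. Then $\sum_{k\in G}\omega_k\ge1/4$, and Cauchy–Schwarz gives $J=|G|\ge n/(256K^2)$. Moreover $\eta_k\ge\omega_k/(2\mu)\ge1/(8\mu n)$ on $G$.

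Suppose $C\le n/(1024K^2)$. Then $J\ge4C$ and $b\ge J/(8C)\gtrsim n/(K^2C)$. Apply Lemma S6(a) if $\eta=\min_k\eta_k$, and Lemma S6(b) otherwise. In both cases Lemma S5 applies with $\gamma^2\gtrsim K^{-2}\min\{\eta^2n/C,\eta/\mu\}$. Therefore

$$\frac{2K\sigma}{\sqrt T}\ge\mathbb EX\gtrsim K^{-4}\min\Big\{\frac{M\sigma^2\eta^2n}C,\frac{M\sigma^2\eta}\mu,\frac{\mu^2}M\Big\}.\qquad∎$$

## F Proof of Corollary 8

**Parts 1 and 2.** There is an integer $k_0$, independent of $n$, $P$ and $N$, such that for all $k>k_0$:

- $\eta_k\le1/(2L)$;
- $\varepsilon_k\le10^{-3}$, because $v_k\le2\sigma^2\eta_k/\mu$;
- the first condition in (4) holds, because $\eta_k/\eta_{k+1}\le1+1/k$, and either $\alpha<1$ or $c\mu\ge16$.

The bound $|g(x)|\le|g(0)|+L|x|$ shows that $\max_p\|w_{p,k_0}\|_4=O(1)$, uniformly in $P$ and in the schedule.

For large $n$, apply Theorem 4 to the last $n-k_0$ steps, with burn-in $m-k_0$ and $R=1/\delta$. We have $D_m=O(n^{-4})=o(T^{-1/2})$ and

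$$\sqrt T\,v=O\Big(\frac{n^{1/2-\alpha}}{\sqrt P}+\sqrt P\,\min\{(N-1)\,n^{1/2-2\alpha},\ n^{1/2-\alpha}\}\Big).$$

Under the hypotheses of part 1, this is $O(1)$. Since $\|\bar\zeta\|_2^2\le2\sigma^2/T$ and $H\succeq\mu I$, part 1 follows.

Under those of part 2, it is $o(1)$, while $\eta n\to\infty$ and $\varepsilon_n\to0$. Hence $\sqrt T\,\|H\bar w+\bar\zeta\|_2\to0$, and the central limit theorem for $\bar\zeta$ gives the claim.

For the constant step, the same argument applies with $k_0=0$.

**Part 3.** Apply Theorem 7 with a fixed $K$. For large $n$, the condition on $D$ holds, and the entry $\mu^2/M$ is too large to satisfy the inequality. So either $C=\Omega(n)$ or

$$\min\{\eta^2n/C,\ \eta/\mu\}=O(T^{-1/2}).$$

Since $\eta\ge1/(\mu n)$ and $C\ge1$, the left side is at least $1/(\mu^2nC)$. This gives $C=\Omega(\sqrt{P/n})$.

Under the additional hypotheses, $\eta\sqrt T\to\infty$, so the minimum must be attained by its first entry. Thus $C=\Omega(\eta^2n\sqrt T)=\Omega(\sqrt P\,n^{3/2-2\alpha})$. ∎
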